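\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vf}{\boldsymbol{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\title{Nesterov's Rate from Uncoordinated Step-Sizes:\\ Period Two Is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analyses of the ATC-DIGing algorithm usually treat disagreement among the agents' step-sizes as a disturbance. We ask whether it can replace momentum on the class of all smooth strongly convex problems with condition number $\kappa$. We show that, on a suitable fixed network, uncoordinated step-sizes of period two give the optimal geometric rate $1-\Theta(\kappa^{-1/2})$, which no coordinated schedule attains. Period two is also necessary. With constant step-sizes the worst-case rate is no better than $1-3(\kappa-1)^{-2/3}$, whatever the number of agents, the doubly stochastic weights and the step-sizes. Constant step-sizes do give a partial acceleration, with rate $1-\Omega(\kappa^{-5/6})$.
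\end{abstract}

\section{Introduction}

Gradient tracking lets a network of agents solve
\begin{equation}\label{eq:F}
\min_{x\in\R^p}\ f(x)=\frac1n\sum_{i=1}^n f^i(x),
\end{equation}
where only agent $i$ knows $f^i$, with step-sizes that do not vanish \cite{DIGing}. The agents need not agree on a step-size. This was observed in \cite{Xu} for the Adapt-Then-Combine (ATC) form of the method. Nedi\'c, Olshevsky, Shi and Uribe \cite{NOSU} proved that this form, ATC-DIGing, converges geometrically when the step-sizes are small and nearly equal. In their experiment the step-sizes vary both across agents and over time.

Later work on related methods removed the bound on the heterogeneity and allowed zero step-sizes \cite{FROST}, obtained network-independent step-sizes \cite{NIDS}, and treated time-varying and adaptive choices \cite{MJK,AdGT}. Worst-case rates for a common step-size are studied in \cite{TCX}. In \cite{CWW}, performance estimation is used to exhibit gains of agent-dependent step-sizes over centralized gradient descent. The known way to improve the dependence on the condition number from $\kappa$ to the optimal $\sqrt\kappa$ \cite{Nesterov} is to add momentum variables to the algorithm, as in \cite{OGT}.

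What a \emph{coordinated} schedule can do without momentum is now understood. If all agents have the same function, starting point and step-sizes, then ATC-DIGing is gradient descent, on any network. The silver schedule \cite{AP} needs $O(\kappa^{\theta}\log(1/\varepsilon))$ iterations, where $\theta=1/\log_2(1+\sqrt2)\approx0.786$. Every predetermined nonnegative schedule needs $\kappa^{\theta-o(1)}\log(1/\varepsilon)$ iterations \cite{LY}; see also \cite{JH}.

In this paper we ask whether \emph{uncoordinated} step-sizes let the unmodified algorithm pass this barrier, and how much variation in time is needed to reach Nesterov's rate. The table gives the best exponent of $\kappa$ in the iteration complexity when the network and the step-sizes may be chosen. Its second row is our contribution.
\begin{center}
\begin{tabular}{l|cc}
 & constant step-sizes & time-varying step-sizes\\\hline
coordinated & $1$ & $0.786\ldots$\\
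uncoordinated & at least $2/3$, at most $5/6$ & $1/2$, attained with period two
\end{tabular}
\end{center}
All entries refer to global convergence for arbitrary smooth strongly convex local functions.

We use several ideas from elsewhere. Stale gradients were interpreted as momentum in \cite{MZHR}. Multipliers for monotone nonlinearities go back to \cite{ZF,WB} and were brought to optimization in \cite{LRP}. The passage from the absence of a multiplier to a high-dimensional counterexample appears in \cite{KS}, and rotating counterexamples for the heavy-ball method appear in \cite{GTD}. Limits on the rates of time-invariant centralized methods were obtained by control-theoretic arguments in \cite{SE,UPS}. In a network each agent has its own multiplier, and our lower bound comes from estimating how unequal these multipliers can be.

Section \ref{sec:result} states the algorithm and the three theorems. Sections \ref{sec:two}--\ref{sec:multi} prove them from lemmas whose proofs are in the appendices. Section \ref{sec:discussion} comments on the results and Section \ref{sec:conclusions} concludes.

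\textbf{\textit{Notation.}} We follow \cite{NOSU}. The matrix $\vx_k\in\R^{n\times p}$ has rows $(x_k^i)'$, the matrix $\nabla\vf(\vx)$ has rows $\nabla f^i(x^i)'$, and $\vx^*=\one(x^*)'$, where $x^*$ solves \eqref{eq:F}. We put $J=\one\one'/n$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. In quantitative estimates, $O(\cdot)$ hides absolute constants. A function analytic outside a disk is also required to be analytic at $\infty$.

\section{Definitions, Algorithm and Main Results}\label{sec:result}

\begin{assumption}[\textbf{Network}]\label{ass:W}
The time-invariant matrix $W\in\R^{n\times n}$ is nonnegative, doubly stochastic and irreducible.
\end{assumption}

\begin{assumption}[\textbf{Objectives}]\label{ass:f}
Each $f^i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/\mu>1$.
\end{assumption}

As in \cite{NOSU}, $W$ need not be symmetric. Let $D_k=\diag(\alpha_k^1,\ldots,\alpha_k^n)$ with $\alpha_k^i\ge0$. Starting from any $\vx_0$ and from $\vy_0=\nabla\vf(\vx_0)$, ATC-DIGing performs
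\begin{subequations}\label{eq:alg}
\begin{align}
\vx_{k+1}&=W(\vx_k-D_k\vy_k),\\
\vy_{k+1}&=W\big(\vy_k+\nabla\vf(\vx_{k+1})-\nabla\vf(\vx_k)\big).
\end{align}
\end{subequations}
The iteration preserves the identity
\begin{equation}\label{eq:cons}
\one'\vy_k=\one'\nabla\vf(\vx_k).
\end{equation}
We call any solution of \eqref{eq:alg} that satisfies \eqref{eq:cons} a \emph{run}. Every run arises from the standard initialization. Indeed, adding the linear function $\langle y_0^i-\nabla f^i(x_0^i),\cdot\rangle$ to each $f^i$ changes neither $f$ nor \eqref{eq:alg}, and it makes $\vy_0$ equal to $\nabla\vf(\vx_0)$.

Let $\Delta_k=\|\vx_k-\vx^*\|_F+\|\vy_k\|_F$. A choice of $W$ and $\{D_k\}$ \emph{has rate} $\lambda$ if there is a constant $C$ such that $\Delta_k\le C\lambda^k\Delta_0$ for every $k$, every dimension $p$, all functions satisfying Assumption \ref{ass:f}, and every run. The choices below depend only on $\mu$, $L$ and $n$.

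\begin{theorem}[\textbf{Period two is sufficient}]\label{thm:two}
There is an absolute constant $C_1$ with the following property. For every $n\ge C_1\kappa^4$ there are a matrix $W$ satisfying Assumption \ref{ass:W} and a nonnegative diagonal matrix $D$ such that ATC-DIGing, with $D_k=D$ for even $k$ and $D_k=0$ for odd $k$, has rate
\[
\lambda=\exp\Big(-\frac1{8\sqrt\kappa}\Big).
\]
\end{theorem}

By the classical lower bound for first-order methods \cite{Nesterov}, the order of $1-\lambda$ in Theorem \ref{thm:two} is optimal.

\begin{theorem}[\textbf{Period two is necessary}]\label{thm:lower}
Let $\kappa\ge9$, let $n$ be arbitrary, let $W$ satisfy Assumption \ref{ass:W}, and let $D_k=D$ for all $k$. Suppose that $\lambda\in(0,1)$ and that
\begin{equation}\label{eq:H}
\sup_k\lambda^{-k}\|\vx_k-\vx^*\|_F<\infty
\end{equation}
for every run on every problem satisfying Assumption \ref{ass:f}, in every finite dimension. Then
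\[
\lambda\ge1-3(\kappa-1)^{-2/3}.
\]
\end{theorem}

Condition \eqref{eq:H} is weaker than having rate $\lambda$, since its bound may depend on the problem. The last theorem shows that the exponent $2/3$ cannot be raised to $1$.

\begin{theorem}[\textbf{Partial acceleration with constant step-sizes}]\label{thm:multi}
There is an absolute constant $c>0$ with the following property. For $\kappa\ge64$ and every $n\ge\kappa^{7/6}$ there are a matrix $W$ satisfying Assumption \ref{ass:W} and constant nonnegative step-sizes for which ATC-DIGing has rate $1-c\kappa^{-5/6}$.
\end{theorem}

In the proofs, $\omega$ stands for any quantity bounded by $\Delta_0$ times a constant that depends only on $\mu$, $L$, $W$ and the step-sizes. It may change from line to line.

\section{Delay Lines and a Small Gain Argument}\label{sec:two}

Throughout this section $\lambda=\exp(-1/(8\sqrt\kappa))$. Put
\[
\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad h_0=\frac{1+\beta}L,\qquad h_j=\frac{\beta^{j+1}}L\quad(j\ge1).
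\]
Nesterov's method moves along the combination of its past gradients with weights $h_j$. We first record its sensitivity to errors, in the weighted norm used in \cite{NOSU}.

\begin{lemma}[\textbf{The inexact accelerated method}]\label{lem:nesterov}
Suppose that
\begin{equation}\label{eq:nesterov}
\zeta_{t+1}=\zeta_t-\sum_{j=0}^{t-1}h_j\nabla f(\zeta_{t-j})+e_t,\qquad t\ge1.
\end{equation}
Then, for every $K\ge2$,
\[
\max_{1\le t\le K}\lambda^{-2t}\|\zeta_t-x^*\|\le O(\kappa)\Big(\|\zeta_1-x^*\|+\max_{1\le t<K}\lambda^{-2t}\|e_t\|\Big).
\]
\end{lemma}

\subsection{The Network}

Fix an integer $T$ with $T(T+1)<n$. Split the agents into $T$ paths of lengths $2,4,\ldots,2T$ and into paths of length one. There are $r=n-T^2$ paths in total. The first agent of each path gives weight $1/r$ to the last agent of every path. Every other agent gives weight $1$ to its predecessor. This matrix $W$ satisfies Assumption \ref{ass:W}.

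For $j=0,\ldots,T-1$, the last agent of the path of length $2j+2$ uses the step-size $rh_j$ at even iterations. All other step-sizes are zero.

For $k\ge1$ all first agents hold the same pair, which we call $(X_k,Y_k)$. If $i_1,i_2,\ldots$ is a path and $k\ge q$, induction on $q$ gives
\begin{equation}\label{eq:line}
x_k^{i_q}=X_l,\qquad y_k^{i_q}=Y_l+\sum_{v<q}\big(\nabla f^{i_v}(X_{l+1})-\nabla f^{i_v}(X_l)\big),\qquad l=k-q+1.
\end{equation}
A path therefore stores $Y_l$ and contaminates it with local gradient differences. For odd $l$ no step is taken, so $X_{l+1}$ is close to $X_l$ and the contamination is small. Since the paths have even length, these are exactly the values that arrive when the step-sizes are on.

\begin{lemma}[\textbf{The error of the delay lines}]\label{lem:lines}
Let $\Theta=\lambda^{-2T}$, assume that $r\ge2T^2\Theta$, and put
$N_K=\max_{1\le k\le2K}\lambda^{-k}\|X_k-x^*\|$. Then:
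\begin{enumerate}
\item[(i)] For odd $k<2K$, we have $\lambda^{-k}\|X_{k+1}-X_k\|\le(2T\Theta/r)N_K+\omega$.
\item[(ii)] The sequence $\zeta_t=X_{2t}$ satisfies \eqref{eq:nesterov} with
\[
\lambda^{-2t}\|e_t\|\le O(\sqrt\kappa)\Big(\frac{T^3\Theta}r+e^{-7T/(4\sqrt\kappa)}\Big)N_K+\omega,\qquad1\le t<K.
\]
\item[(iii)] For $1\le k\le2K$, we have $\lambda^{-k}\|Y_k-\nabla f(X_k)\|\le O(LT^3\Theta/r)N_K+\omega$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:two}}

\begin{proof}
Apply Lemma \ref{lem:nesterov} and Lemma \ref{lem:lines}(ii) to the even indices, and Lemma \ref{lem:lines}(i) to the odd ones. This closes the loop:
\[
N_K\le O(\kappa^{3/2})\Big(\frac{T^3\Theta}r+e^{-7T/(4\sqrt\kappa)}\Big)N_K+\omega.
\]
Take $T=\lceil\sqrt\kappa\log(C_0\kappa)\rceil$. If the absolute constant $C_0$ is large, the exponential term contributes a gain of at most $1/4$. With $C_0$ fixed we have $\Theta=O(\kappa^{1/4})$, and hence
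\[
\kappa^{3/2}T^3\Theta=O\big(\kappa^{13/4}\log^3(C_0\kappa)\big)=O(\kappa^4).
\]
If $n\ge C_1\kappa^4$ with $C_1$ large, the hypothesis of Lemma \ref{lem:lines} holds and the other term also contributes at most $1/4$. Thus $N_K\le\omega$ for all $K$. Lemma \ref{lem:lines}(iii) gives $\|Y_k\|\le\omega\lambda^k$, and \eqref{eq:line} then gives $\Delta_k\le\omega\lambda^k$.
\end{proof}

\section{A Multiplier Barrier for Constant Step-Sizes}\label{sec:lower}

In this section the hypotheses of Theorem \ref{thm:lower} are in force. Let $\bar\alpha=\one'D\one/n$. It is positive, because the average iterate does not move when $D=0$.

\subsection{The Transfer Matrix and Its Multipliers}

Write $\vu_k=\nabla\vf(\vx_k)$ and $\vw_k=\vy_k-W\vu_k$. Then \eqref{eq:alg} and \eqref{eq:cons} become
\begin{equation}\label{eq:state}
\vx_{k+1}=W(\vx_k-D\vw_k-DW\vu_k),\qquad \vw_{k+1}=W\big(\vw_k+(W-I)\vu_k\big),\qquad\one'\vw_k=0.
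\end{equation}
Regard $\vu$ as an input. The transfer matrix from $\vu$ to $\vx$ is $-G$, where
\[
G(z)=(z-1)R(z)DR(z),\qquad R(z)=(zI-W)^{-1}W.
\]
If $\vu=h\vx+\vg$, the transfer matrix from $\vg$ to $\vx$ is $-G_h$, where $G_h=(I+hG)^{-1}G$. Its expansion at infinity begins with
\begin{equation}\label{eq:markov}
G_h(z)=WDWz^{-1}+\cdots,\qquad\text{and}\qquad\one'WDW\one=n\bar\alpha.
\end{equation}

\begin{lemma}[\textbf{A fast rate needs a long average step}]\label{lem:slow}
For each $h\in[\mu,L]$, the matrix $G_h$ is analytic in $|z|>\lambda$. Moreover, $\mu G_\mu(1)=J$ and $1-\lambda\le9\mu\bar\alpha$.
\end{lemma}

Lemma \ref{lem:slow} uses only quadratic problems. The next lemma uses the whole class. Its proof shows that either every agent has a multiplier, or there is a problem on which the iterates spiral towards $\vx^*$ too slowly. Put
\[
H(z)=I+(L-\mu)G_\mu(z).
\]

\begin{lemma}[\textbf{A fast rate needs multipliers}]\label{lem:mult}
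For all but finitely many $\rho\in(\lambda,1)$ there are numbers $c_i>0$ and functions
\[
A_i(z)=1-\sum_{k\ge1}a_{ik}z^{-k},\qquad B_i(z)=1-\sum_{k\ge1}b_{ik}z^{-k},
\]
analytic and zero-free in $|z|>\rho^2$, with the following properties.
\begin{enumerate}
\item[(i)] The coefficients satisfy $a_{ik},b_{ik}\ge0$, $\sum_ka_{ik}\le\rho^2$ and $\sum_kb_{ik}\le\rho^2$.
\item[(ii)] The matrix
\[
Z(z)=\diag\big(\sqrt{c_i}\,A_i(z)\big)\,H(z)\,\diag\big(\sqrt{c_i}\,B_i(z)\big)^{-1}
\]
satisfies $Z(z)+Z(z)^*\succeq0$ on $|z|=\rho$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Fix $\rho$ as in Lemma \ref{lem:mult}, and measure the inequality of the multipliers by
\[
\Gamma=\frac1n\Big(\sum_ic_i\Big)^{1/2}\Big(\sum_ic_i^{-1}\Big)^{1/2}.
\]
We bound $\Gamma$ from above at $z=1$ and from below at $z=\infty$.

The matrix $Z$ is analytic on $|z|\ge\rho$, with $Z(z)=I+Z_1z^{-1}+\cdots$. By the minimum principle for harmonic functions, $Z+Z^*\succeq0$ on this whole region. Hence $(Z-I)(Z+I)^{-1}$ is an analytic contraction that vanishes at infinity. By the Schwarz lemma its norm is at most $\rho/|z|$. Therefore
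\begin{equation}\label{eq:schwarz}
\|Z(1)\|\le\frac{1+\rho}{1-\rho},\qquad\|Z_1\|\le2.
\end{equation}

By Lemma \ref{lem:slow}, $H(1)=I+(\kappa-1)J$. By Lemma \ref{lem:mult}(i), $A_i(1)\ge1-\rho^2$ and $0<B_j(1)\le1$. Thus
\[
[Z(1)]_{ij}\ge(1-\rho^2)\,\frac{\kappa-1}n\sqrt{c_i/c_j}\qquad\text{for all }i,j.
\]
The spectral norm is monotone on entrywise nonnegative matrices, so $\|Z(1)\|\ge(1-\rho^2)(\kappa-1)\Gamma$. Together with \eqref{eq:schwarz}, this gives
\begin{equation}\label{eq:Gup}
\Gamma\le\frac1{(\kappa-1)(1-\rho)^2}.
\end{equation}

Next, let $S=\diag(\sqrt{c_i})$. By \eqref{eq:markov},
\[
Z_1=\diag(b_{i1}-a_{i1})+(L-\mu)\,SWDWS^{-1}.
\]
The diagonal term has norm at most $1$, so $(L-\mu)\|SWDWS^{-1}\|\le3$. Since
$n\bar\alpha=(S^{-1}\one)'(SWDWS^{-1})(S\one)$, we obtain
\begin{equation}\label{eq:Glow}
(\kappa-1)\mu\bar\alpha\le3\Gamma.
\end{equation}

Lemma \ref{lem:slow}, \eqref{eq:Glow} and \eqref{eq:Gup} now yield
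\[
1-\rho\le9\mu\bar\alpha\le\frac{27}{(\kappa-1)^2(1-\rho)^2}.
\]
Hence $1-\rho\le3(\kappa-1)^{-2/3}$. Let $\rho$ decrease to $\lambda$.
\end{proof}

\section{A Multiscale Network for Constant Step-Sizes}\label{sec:multi}

Inequality \eqref{eq:Glow} says that a long average step requires very unequal multipliers. We now build a network in which this inequality accumulates over many time scales. Each scale is $32$ times slower than the next and doubles the admissible average step.

\subsection{The Network}

Let $m=\lfloor\log_{64}\kappa\rfloor$ and $a=1/\sqrt2$. Put $\gamma_j=32^{j-m}/4$ for $1\le j\le m$, and put $\gamma_0=0$, $\gamma_{m+1}=1$. Give $\{-1,1\}^m$ the uniform probability measure, and let $(\cdot,\cdot)$ be the bilinear pairing given by the mean of the product. A \emph{density} is a nonnegative function of mean one. Define the densities
\[
\phi_j(\sigma)=\prod_{k\le j}(1+a\sigma_k),\qquad\phi=\phi_m,\qquad\psi(\sigma)=\phi(-\sigma).
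\]
Let $E_j$ be conditional expectation given $\sigma_1,\ldots,\sigma_j$, and let
\[
N=\sum_{j=0}^m(\gamma_{j+1}-\gamma_j)E_j.
\]
The operator $N$ is symmetric, fixes constants, and equals $1-\gamma_j$ on the range of $E_j-E_{j-1}$. Its kernel with respect to the uniform measure satisfies $N(\sigma',\sigma)\ge\gamma_1$.

We give each agent a receiving density $r_i$ and a transmitting density $t_i$. Write $n=2^md+q$ with $2^m\le q<2^{m+1}$.
\begin{itemize}
\item The first $q$ agents have $t_i=\phi$. Of these, $2^m$ have as $r_i$ the $2^m$ functions obtained from $\psi$ by flipping the signs of coordinates, with $r_1=\psi$. The others have $r_i=1$.
\item For each $\sigma$ there are $d$ further agents, with $r_i=2^m1_{\{\sigma\}}$ and $t_i=(nN(\cdot,\sigma)-q\phi)/(2^md)$.
\end{itemize}
The last functions are densities, because $n\ge128^m$ gives $n\gamma_1\ge8\cdot4^m\ge q\max\phi$. By construction,
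$\frac1n\sum_it_i(\sigma')r_i(\sigma)=N(\sigma',\sigma)$. It follows that $W_{ij}=(r_i,t_j)/n$ defines a doubly stochastic matrix, and that
\[
[W^k]_{ij}=(r_i,N^{k-1}t_j)/n,\qquad k\ge1.
\]
In particular $W^2$ is positive, and the eigenvalues of $W$ other than $1$ lie in $[0,1-\gamma_1]$.

Agent $1$ uses the step-size $n\bar\alpha$ and the other agents use zero. We take
\[
\bar\alpha=\varepsilon2^m/L,\qquad\nu=\mu\bar\alpha,\qquad\lambda=1-\nu/2,
\]
where $\varepsilon\in(0,1)$ is a small absolute constant. Then $\frac\varepsilon2\kappa^{-5/6}\le\nu\le\varepsilon\gamma_1/8$.

\subsection{The Multipliers}

Write $s=z-1$, and let $P_i=ns[R]_{i1}$ and $Q_i=ns[R]_{1i}$. Then $P_i=(r_i,P)$ and $Q_i=(t_i,Q)$, where
\begin{equation}\label{eq:P}
P(\sigma)=1+\sum_{j=1}^m\big(\phi_j(\sigma)-\phi_{j-1}(\sigma)\big)\frac s{s+\gamma_j},\qquad Q(\sigma)=P(-\sigma).
\end{equation}
The $j$th increments of $\phi$ and $\psi$ have pairing $-a^2(1-a^2)^{j-1}=-2^{-j}$. Hence
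\begin{equation}\label{eq:Phi}
\Phi:=\frac1n\sum_iP_iQ_i=(Q,NP)=1-\sum_{j=1}^m2^{-j}(1-\gamma_j)\frac{s^2}{(s+\gamma_j)^2}.
\end{equation}
Put $\delta_1=\nu$ and $\delta_{j+1}=4\gamma_j$ for $1\le j\le m$. Thus $\delta_j<\gamma_j<\delta_{j+1}$ and $\delta_{m+1}=1$.

\begin{lemma}[\textbf{Common interlacing}]\label{lem:inter}
Each $P_i$ and each $Q_i$ is a positive constant times a product $\prod_{j=1}^m(s+\pi_j)/(s+\gamma_j)$ with $\delta_j<\pi_j<\delta_{j+1}$.
\end{lemma}

For the rest of this section define
\[
\Lambda_+=\prod_{j=1}^m\frac{s+\delta_j}{s+\gamma_j},\qquad
\Lambda_-=\prod_{j=1}^m\frac{s+\gamma_j}{s+\delta_{j+1}},\qquad
\Lambda=\frac{\Lambda_+}{\Lambda_-},
\]
\[
A_i=\frac{\Lambda_+}{P_i},\qquad B_i=\Lambda_-Q_i,\qquad U=\frac{\Lambda}{s+\nu\Phi}.
\]
All zeros and poles of $A_i$ and $B_i$, as functions of $z$, lie in $[0,1-\nu]$. A function of $z$ acts on sequences as a causal filter with zero initial state. We write $\langle g,x\rangle_K=\sum_{k=0}^K\lambda^{-2k}\langle g_k,x_k\rangle$ and $\|g\|_K^2=\langle g,g\rangle_K$.

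\begin{lemma}[\textbf{Dissipation}]\label{lem:diss}
Let $e$ be convex with $L$-Lipschitz gradient and $\nabla e(0)=0$. For every sequence $x$, with $g_k=\nabla e(x_k)$, we have
$\langle B_ig,A_i(x-g/L)\rangle_K\ge0$ for all $i$ and $K$.
\end{lemma}

\begin{lemma}[\textbf{Frequency inequality}]\label{lem:freq}
If $\varepsilon$ is a small enough absolute constant, then $s+\nu\Phi$ has no zeros in $|z|\ge\lambda$. Moreover, for $|z|=\lambda$ and $0\ne\eta\in\C^n$,
\[
\bar\alpha\,\re U\,\Big|\frac1n\sum_i\eta_i\Big|^2+\frac1{nL}\sum_i\re\frac{A_i}{B_i}\,|\eta_i|^2>0.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:multi}}

\begin{proof}
Translate so that $x^*=0$. Let $u_k^i=\nabla f^i(x_k^i)-\nabla f^i(0)$ and $g_k^i=u_k^i-\mu x_k^i$. Write $v\simeq v'$ if $\sup_K\|v-v'\|_K\le\omega$. Filters analytic on $|z|\ge\lambda$ preserve this relation.

In terms of generating functions in $z^{-1}$, iteration \eqref{eq:alg} reads
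\[
\vx=-RD\vy+z(zI-W)^{-1}\vx_0,\qquad\vy=sR\vu+z(zI-W)^{-1}(\vy_0-W\vu_0).
\]
Since $\one'(\vy_0-W\vu_0)=0$ and $1-\gamma_1<\lambda$, we have $\vy\simeq sR\vu$. In particular $y^1\simeq\frac1n\sum_iQ_iu^i$. The average iterate $\bar x$ satisfies $s\bar x=z\bar x_0-\bar\alpha y^1$. Since $P_i=1$ at $s=0$, the first identity gives $x^i\simeq P_i\bar x$. Substituting $u^i=\mu x^i+g^i$, we find
\begin{equation}\label{eq:mean}
(s+\nu\Phi)\bar x\simeq-\frac{\bar\alpha}n\sum_iQ_ig^i.
\end{equation}

Put $\eta^i=B_ig^i$ and $\bar\eta=\frac1n\sum_i\eta^i$. Then $A_ix^i\simeq\Lambda_+\bar x\simeq-\bar\alpha U\bar\eta$ for every $i$. Apply Lemma \ref{lem:diss} to $e(x)=f^i(x)-\langle\nabla f^i(0),x\rangle-\frac\mu2\|x\|^2$ and average over $i$. This gives
\[
\bar\alpha\langle\bar\eta,U\bar\eta\rangle_K+\frac1{nL}\sum_i\Big\langle\eta^i,\frac{A_i}{B_i}\eta^i\Big\rangle_K\le\omega\Big(\sum_i\|\eta^i\|_K^2\Big)^{1/2}.
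\]
By causality, the left side is unchanged if each $\eta^i$ is set to zero after time $K$. Parseval's identity on $|z|=\lambda$, Lemma \ref{lem:freq} and compactness then bound it below by $c'\sum_i\|\eta^i\|_K^2$, where $c'>0$ depends only on $\mu$, $L$ and $n$. Hence $\eta^i\simeq0$ and $g^i=B_i^{-1}\eta^i\simeq0$. By \eqref{eq:mean}, $\bar x\simeq0$, and so $\vx\simeq0$ and $\vy\simeq0$. Thus $\Delta_k\le\omega\lambda^k$, with $\lambda\le1-\frac\varepsilon4\kappa^{-5/6}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The difference between periods one and two can be seen in \eqref{eq:markov}. With constant step-sizes, a change common to all gradients moves the average iterate by the full step $\bar\alpha$ at the next iteration. In Nesterov's method the response to a gradient starts at order $1/L$ and needs about $\sqrt\kappa$ iterations to reach order $1/\sqrt{\mu L}$. Switching the step-sizes off at every other iteration removes the constraint, because the large gradient differences can then pass the stepping agents without being used.

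Theorem \ref{thm:lower} also holds for the DIGing algorithm of \cite{DIGing} with constant uncoordinated step-sizes. In the proof one replaces $R$ by $(zI-W)^{-1}$, $WDW$ by $D$, and $\vw_k$ by $\vy_k-\vu_k$.

The asymmetry of $W$ in Theorem \ref{thm:multi} is unavoidable. Suppose that $W$ is symmetric and that the hypotheses of Theorem \ref{thm:lower} hold. For real $z<-1$ the matrix $I+LG(z)$ is symmetric, has the inverse $I-LG_L(z)$, and tends to $I$ as $z\to-\infty$. It is therefore positive definite. Testing it on $\one$ and letting $z\to-1$ gives $L\bar\alpha\le2$. Lemma \ref{lem:slow} then gives $1-\lambda\le18/\kappa$.

The zero weights and zero step-sizes in our constructions are inessential. Given $\lambda'\in(\lambda,1)$, choose an even $K$ with $C\lambda^K<(\lambda')^K$. Replace $W$ by $(1-\tau)W+\tau J$ and add $\tau$ to every step-size. This preserves \eqref{eq:cons} and changes the state after $K$ iterations by at most a constant times $\tau\Delta_0$, uniformly over the problems. For small $\tau>0$ the new choice has rate $\lambda'$, and all its weights and step-sizes are positive.

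The upper bounds describe what the algorithm can achieve, and they are not tuning rules for a given network. Our networks are designed for the purpose, their size grows polynomially with $\kappa$, and we have not estimated the prefactor $C$.

\section{Conclusions and Future Work}\label{sec:conclusions}

Uncoordinated step-sizes make ATC-DIGing an order-optimal method for smooth strongly convex problems, and the least period for which this is possible is two. For constant step-sizes the best exponent of $\kappa$ lies between $2/3$ and $5/6$. We do not know its value, nor whether it is below the silver exponent. It also remains to find how few agents suffice in Theorem \ref{thm:two}, and whether periodic step-sizes can reach Nesterov's rate with symmetric weights.

\appendix

\section{Proof of Lemma \ref{lem:nesterov}}

\begin{proof}
We use the standard potential for Nesterov's method \cite[Ch.~4]{AST}. For any pair $(\xi,\zeta)$, let
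\[
v=\xi+(1+\sqrt\kappa)(\zeta-\xi),\qquad V(\xi,\zeta)=f(\xi)-f(x^*)+\frac\mu2\|v-x^*\|^2.
\]
If $\xi^+=\zeta-\nabla f(\zeta)/L$ and $\zeta^+=\xi^++\beta(\xi^+-\xi)$, then $V(\xi^+,\zeta^+)\le(1-\kappa^{-1/2})V(\xi,\zeta)$.

Put $\xi_t=\zeta_t+\frac1L\sum_{j=1}^{t-1}\beta^j\nabla f(\zeta_{t-j})$ and $V_t=V(\xi_t,\zeta_t)$. Substitution in \eqref{eq:nesterov} gives
\[
(\xi_{t+1},\zeta_{t+1})=(\xi_t^++e_t,\ \zeta_t^++e_t).
\]
The function $\sqrt{f-f(x^*)}$ is $\sqrt{L/2}$-Lipschitz. A common shift of both arguments by $e_t$ therefore changes $\sqrt V$ by at most $\sqrt L\|e_t\|$. Since $\sqrt{1-\kappa^{-1/2}}\le\lambda^4$,
\[
\sqrt{V_{t+1}}\le\lambda^4\sqrt{V_t}+\sqrt L\|e_t\|,\qquad\sqrt{V_1}\le\sqrt L\|\zeta_1-x^*\|.
\]
The point $\zeta$ is a convex combination of $\xi$ and $v$, so $\|\zeta_t-x^*\|\le\sqrt{2V_t/\mu}$. Summing the recursion and using $(\lambda^2-\lambda^4)^{-1}=O(\sqrt\kappa)$ proves the lemma.
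\end{proof}

\section{Proof of Lemma \ref{lem:lines}}

\begin{proof}
The iteration is Lipschitz and fixes $(\vx^*,0)$, so $\Delta_k\le\omega$ for $k\le4T+2$. It suffices to consider $k\ge2T$ in (i) and (iii), and $t\ge2T$ in (ii).

Let $y_k^{(j)}$ be the variable $y$ of the last agent of the path of length $2j+2$. By \eqref{eq:line},
\begin{equation}\label{eq:X}
X_{k+1}=X_k+\frac1r\sum_{j=0}^{T-1}(X_{k-2j-1}-X_k)-1_{\{k\text{ even}\}}\sum_{j=0}^{T-1}h_jy_k^{(j)}.
\end{equation}
For $k\le2K$ the middle term has norm at most $(2T\Theta/r)N_K\lambda^k$. This proves (i).

Let $\epsilon_k=Y_k-\nabla f(X_k)$ and $M_K=\max_{1\le k\le2K}\lambda^{-k}\|\epsilon_k\|$. By \eqref{eq:cons},
\[
\sum_i\big[y_k^i-\nabla f^i(x_k^i)-\nabla f(X_k)+\nabla f^i(X_k)\big]=0.
\]
Each of the $r$ first agents contributes $\epsilon_k$ to this sum. By \eqref{eq:line}, each of the other $T^2$ agents contributes $\epsilon_l$, for some $l$ with $k-2T<l<k$, plus a vector of norm $O(LT\Theta)N_K\lambda^k$. Hence
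\[
M_K\le\frac{T^2\Theta}rM_K+O\Big(\frac{LT^3\Theta}r\Big)N_K+\omega.
\]
Since $r\ge2T^2\Theta$, this proves (iii).

Finally, let $0\le j<T$ and $l=2t-2j-1$. Then $l$ is odd and $X_{l+1}=\zeta_{t-j}$. By \eqref{eq:line}, (i) and (iii),
\[
\|y_{2t}^{(j)}-\nabla f(\zeta_{t-j})\|\le\|\epsilon_l\|+2TL\|X_{l+1}-X_l\|\le\Big(O\Big(\frac{LT^3\Theta}r\Big)N_K+\omega\Big)\lambda^{2t-2j}.
\]
Comparing \eqref{eq:X} with \eqref{eq:nesterov}, we see that $e_t$ consists of three parts: these errors weighted by $h_j$, the middle term of \eqref{eq:X}, and the tail $\sum_{j=T}^{t-1}h_j\nabla f(\zeta_{t-j})$. Since $\beta\le e^{-2/\sqrt\kappa}$, we have $\beta\lambda^{-2}\le e^{-7/(4\sqrt\kappa)}$. Therefore
\[
\sum_{j\ge0}Lh_j\lambda^{-2j}=O(\sqrt\kappa),\qquad\sum_{j\ge T}Lh_j\lambda^{-2j}=O(\sqrt\kappa)\,e^{-7T/(4\sqrt\kappa)},
\]
and (ii) follows.
\end{proof}

\section{Proof of Lemma \ref{lem:slow}}

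\begin{proof}
The solutions of \eqref{eq:state} with $\vu=h\vx$ are runs for $f^i(x)=hx^2/2$. By \eqref{eq:H}, the impulse response from $\vg$ to $\vx$ is bounded by a multiple of $\lambda^k$. Thus $G_h$ is analytic in $|z|>\lambda$.

The eigenvalue $1$ of $W$ is simple. Hence $R=J/(z-1)+R_\perp$, where $R_\perp$ is analytic at $1$ and $JR_\perp=R_\perp J=0$. Consider the blocks of $G$ with respect to $\C\one\oplus\one^\perp$ as $z\to1$. The first diagonal block is $\bar\alpha/(z-1)$, the off-diagonal blocks stay bounded, and the second diagonal block tends to zero. Block inversion gives $(I+\mu G)^{-1}\to I-J$, that is, $\mu G_\mu(1)=J$.

Also $(z-1)G\to\bar\alpha J$, so $G$ has an eigenvalue $(\bar\alpha+o(1))/(z-1)$. The corresponding eigenvalue of $\mu G_\mu$ is
\begin{equation}\label{eq:eig}
1-(1+o(1))\frac{z-1}{\mu\bar\alpha}.
\end{equation}

The identity $(I-(h-\mu)G_h)(I+(h-\mu)G_\mu)=I$ holds in $|z|>\lambda$ for all $h\in[\mu,L]$. So the spectrum of $\mu G_\mu(z)$ avoids $(-\infty,-1/(\kappa-1)]$, which contains $(-\infty,-1/8]$. On the complement of the latter ray define
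\[
\chi(v)=\frac{(\sqrt{1+8v}-1)(\sqrt{1+8v}-3)}{(\sqrt{1+8v}+1)(\sqrt{1+8v}+3)}.
\]
Then $|\chi|<1$, $\chi(0)=\chi(1)=0$ and $\chi'(1)=1/9$. As $\chi(J)=0$, the matrix $\chi(\mu G_\mu(z))/(z-1)$ is analytic in $|z|>\lambda$. For $\rho\in(\lambda,1)$, its spectral radius on $|z|=\rho$ is at most $1/(1-\rho)$. The spectral radius of an analytic matrix function is subharmonic \cite{Ves}, so the same bound holds for $|z|\ge\rho$. Letting $z\to1$ and using \eqref{eq:eig} gives $1/(9\mu\bar\alpha)\le1/(1-\rho)$. Now let $\rho\to\lambda$.
\end{proof}

\section{Proof of Lemma \ref{lem:mult}}

\begin{proof}
Choose $\rho\in(\lambda,1)$ so that the linear system \eqref{eq:state} with $\vu=\mu\vx$ has no eigenvalue of modulus $\rho$. Let $|z|=\rho$ and $g\in\C^n$. With $\vu_k=\mu\vx_k+z^kg$, system \eqref{eq:state} then has a solution with $\vx_k=z^kx$, where $x=-G_\mu(z)g$. Put
\[
\xi=x-\frac g{L-\mu}=-\frac{H(z)g}{L-\mu}.
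\]
For $k,l\ge1$ define
\[
\mathsf a_k(z)=\frac{1-z^k}{1-\rho^{2k}},\qquad\mathsf b_l(z)=\frac{\rho^{2l}-(\rho^2/z)^l}{1-\rho^{2l}},\qquad\mathsf a_\infty=1,\qquad\mathsf b_\infty=0.
\]
Each pair $(z,g)$ gives a continuous function
\[
\varphi_{z,g}(i,k,l)=\re\big[\overline{g_i}\,\xi_i\,(\mathsf a_k(z)+\mathsf b_l(z))\big]
\]
on the compact space $\mathcal K=\{1,\ldots,n\}\times\{1,2,\ldots,\infty\}^2$.

\emph{Step 1: no finite sum of the functions $\varphi_{z,g}$ is positive everywhere on $\mathcal K$.}
Suppose that a sum of $d$ of them is. Identify $\C$ with $\R^2$ and place the $d$ solutions in orthogonal planes. For each agent $i$ this gives sequences $x_k,g_k,\xi_k\in\R^{2d}$. We also put $g_\infty=\xi_\infty=0$. By positivity there is a number $F$, depending on $i$, with
\[
-\sum\re\big[\overline{g_i}\xi_i\,\mathsf b_l(z)\big]\le F\le\sum\re\big[\overline{g_i}\xi_i\,\mathsf a_k(z)\big]\qquad\text{for all }k,l,
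\]
where the sums run over the $d$ pairs. Put $F_k=\rho^{2k}F$ and $F_\infty=0$. Since $\rho^2/z=\bar z$, the two displayed inequalities are the cases $(j,j')=(l,0)$ and $(j,j')=(0,k)$ of
\begin{equation}\label{eq:interp}
F_{j'}\ge F_j+\langle g_j,\xi_{j'}-\xi_j\rangle.
\end{equation}
Increasing both indices by one multiplies both sides by $\rho^2$. So \eqref{eq:interp} holds for all $j,j'\in\{0,1,\ldots,\infty\}$.

We now interpolate as in \cite{THG}. The function $\sup_j\{F_j+\langle g_j,\cdot-\xi_j\rangle\}$ is finite and convex, and by \eqref{eq:interp} it has the subgradient $g_j$ at $\xi_j$. Its Moreau envelope $e^i$ with parameter $1/(L-\mu)$ is convex, has an $(L-\mu)$-Lipschitz gradient, and satisfies $\nabla e^i(x_k)=g_k$ and $\nabla e^i(0)=0$.

The functions $f^i=e^i+\frac\mu2\|\cdot\|^2$ satisfy Assumption \ref{ass:f} and have $x^*=0$. Our solution of \eqref{eq:state} is a run for them, and $\|\vx_k\|_F=\rho^k\|\vx_0\|_F$. Positivity at $k=l=\infty$ gives $\langle g_0,\xi_0\rangle>0$. Hence $\langle g_0,x_0\rangle>0$, so $\vx_0\ne0$. This contradicts \eqref{eq:H}.

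\emph{Step 2: separation.}
The finite sums form a convex cone that is disjoint from the open cone of positive functions in $C(\mathcal K)$. By the Hahn--Banach and Riesz theorems, there is a probability measure $\pi$ on $\mathcal K$ with $\int\varphi_{z,g}\,d\pi\le0$ for all $(z,g)$. Let
\[
M_i(z)=\sum_{k,l}\pi(i,k,l)\big(\mathsf a_k(z)+\mathsf b_l(z)\big),\qquad M=\diag(M_i).
\]
Then
\begin{equation}\label{eq:MH}
\re\,g^*M(z)H(z)g\ge0\qquad\text{for all }g\in\C^n\text{ and }|z|=\rho.
\end{equation}

For real $v\in[\rho^2,1]$, the function $\mathsf a_k(v)+\mathsf b_l(v)$ is nonnegative at both endpoints. It is either identically $1$ or strictly concave in $\log v$, so it is positive in the interior. Its Laurent coefficients, other than the constant one, are nonpositive. Consequently, if $\pi$ gives positive mass to agent $i$, then
\begin{equation}\label{eq:Mform}
M_i=c_i'(1-q_i),\qquad c_i'>0,
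\end{equation}
where $q_i$ is a Laurent series with nonnegative coefficients and $|q_i(z)|\le q_i(|z|)<1$ for $\rho^2<|z|<1$.

In fact every agent has positive mass. Otherwise, choose $i$ of positive mass and $j$ of zero mass. The positive semidefinite matrix $MH+(MH)^*$ has a zero $(j,j)$ entry, so its $(i,j)$ entry $M_iH_{ij}$ vanishes on the circle. By \eqref{eq:Mform} and analyticity, $H_{ij}\equiv0$. This contradicts $H_{ij}(1)=(\kappa-1)/n$.

\emph{Step 3: Wiener--Hopf factorization.}
On the annulus, write $-\log(1-q_i)=\sum_{j\ge1}q_i^j/j=\sum_{k\in\mathbb Z}\ell_kz^k$, where all $\ell_k\ge0$. Define
\[
c_i=c_i'e^{-\ell_0},\qquad A_i(z)=\exp\Big(-\sum_{k\ge1}\ell_{-k}z^{-k}\Big),\qquad B_i(z)=\exp\Big(-\sum_{k\ge1}\ell_k(\rho^2/z)^k\Big).
\]
Both functions are analytic and zero-free in $|z|>\rho^2$, and $M_i(z)=c_iA_i(z)B_i(\rho^2/z)$. On $|z|=\rho$ this reads $M_i=c_iA_i\overline{B_i}$. Substituting $g_i=\eta_i/(\sqrt{c_i}B_i)$ in \eqref{eq:MH} proves (ii).

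In the identity $c_iA_i=c_i'(1-q_i)\exp(\sum_{k\ge1}\ell_kz^k)$, negative powers of $z$ on the right arise only from the term $-q_i$. Hence $a_{ik}\ge0$. Since $A_i(v)>0$ for real $v>\rho^2$, we get $\sum_ka_{ik}\rho^{-2k}\le1$, and so $\sum_ka_{ik}\le\rho^2$. The substitution $z\mapsto\rho^2/z$ gives the same conclusions for $B_i$. This proves (i).
\end{proof}

\section{Proof of Lemma \ref{lem:inter}}

\begin{proof}
Let $d_k=\phi_k-\phi_{k-1}$, so that $|d_k|=a\phi_{k-1}$. For $1\le j\le m+1$, the value of \eqref{eq:P} at $s=-\delta_j$ is
\[
\phi_{j-1}+\sum_{k<j}d_k\frac{\gamma_k}{\delta_j-\gamma_k}-\sum_{k\ge j}d_k\frac{\delta_j}{\gamma_k-\delta_j}.
\]
We have $\phi_{j-1-l}\le(1-a)^{-l}\phi_{j-1}$, $\phi_{j-1+l}\le(1+a)^l\phi_{j-1}$ and $\delta_j\le\gamma_j/8$. The two sums together therefore have modulus at most $\phi_{j-1}$ times
\[
\frac a{3(1-a)}+\sum_{l\ge2}\frac{a(1-a)^{-l}}{127\cdot32^{l-2}}+\sum_{l\ge0}\frac{a(1+a)^l}{7\cdot32^l}<0.805+0.073+0.107<1.
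\]
So $P(\sigma)$ and $Q(\sigma)$ are positive at each $s=-\delta_j$. They are also positive at $s=\infty$. The same then holds for their convex combinations $P_i$ and $Q_i$.

The polynomial $\prod_k(s+\gamma_k)$ alternates in sign at the $m+1$ points $-\delta_j$. Its product with $P_i$, or with $Q_i$, is thus a polynomial of degree $m$ with one root between any two consecutive points.
\end{proof}

\section{Proof of Lemma \ref{lem:diss}}

\begin{proof}
By Lemma \ref{lem:inter}, each of $A_i$ and $B_i$ is a positive constant times
\begin{equation}\label{eq:zp}
\prod_{j=1}^m\frac{z-v_j}{z-w_j},\qquad0\le w_m<v_m<\cdots<w_1<v_1\le1-\nu\le\lambda^2.
\end{equation}
All residues of \eqref{eq:zp} are negative, and its value at $\lambda^2$ is nonnegative. Hence $A_i=a_0-\sum_{k\ge1}a_kz^{-k}$, with $a_1\ge a_2\ge\cdots\ge0$ and $\sum_{k\ge1}a_k\lambda^{-2k}\le a_0$. The same holds for $B_i$, with coefficients $b_k$.

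Let $\xi=x-g/L$, and write $\langle B_ig,A_i\xi\rangle_K=\sum_{j,l=0}^KM_{jl}\langle g_j,\xi_l\rangle$. The following sign computation is a discrete form of an observation of Vigon \cite{Vigon} on Wiener--Hopf factors with monotone coefficients. For $j>l$,
\[
\lambda^{2j}M_{jl}=-b_0a_{j-l}+\sum_{k=1}^{K-j}\lambda^{-2k}b_ka_{j-l+k}\le0.
\]
The numbers $S_j=a_0-a_1-\cdots-a_j$ are nonnegative and nonincreasing, so
\[
\lambda^{2j}\sum_lM_{jl}=b_0S_j-\sum_{k=1}^{K-j}\lambda^{-2k}b_kS_{j+k}\ge0.
\]
Exchanging the roles of $A_i$ and $B_i$ shows that $M_{jl}\le0$ for $j<l$ and that the column sums are nonnegative.

Put $F_k=e(x_k)-e(0)-\|g_k\|^2/(2L)$. The standard inequality
\[
e(x_l)\ge e(x_j)+\langle g_j,x_l-x_j\rangle+\|g_l-g_j\|^2/(2L)
\]
is equivalent to $\langle g_j,\xi_j-\xi_l\rangle\ge F_j-F_l$. Using it with the origin as one of the two points gives $0\le F_j\le\langle g_j,\xi_j\rangle$. Therefore, as in \cite{WB},
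\begin{align*}
\sum_{j,l}M_{jl}\langle g_j,\xi_l\rangle
&=\sum_j\Big(\sum_lM_{jl}\Big)\langle g_j,\xi_j\rangle-\sum_{j\ne l}M_{jl}\langle g_j,\xi_j-\xi_l\rangle\\
&\ge\sum_l\Big(\sum_jM_{jl}\Big)F_l\ge0.\qedhere
\end{align*}
\end{proof}

\section{Proof of Lemma \ref{lem:freq}}

\begin{proof}
For $|z|\ge\lambda$ we have $|s+\gamma_j|\ge\gamma_j/2$ and $|s+\nu|\ge\nu/2$. It follows that $|s/(s+\gamma_j)|\le\min\{3,2|s|/\gamma_1\}$ and $|s|\le3|s+\nu|$. By \eqref{eq:Phi}, $|\Phi-1|\le6|s|/\gamma_1$. Hence
\begin{equation}\label{eq:den}
s+\nu\Phi=(s+\nu)(1+O(\varepsilon)),
\end{equation}
which proves the first claim.

By conjugation it suffices to consider $z=\lambda e^{\mathrm i\vartheta}$ with $0\le\vartheta\le\pi$. For $\vartheta>0$, the function $\arg(z-v)$ is nondecreasing in real $v$. The intervals $[w_j,v_j]$ in \eqref{eq:zp} are disjoint and lie in $[0,\lambda]$. So $\arg A_i$ and $\arg B_i$ both lie between $0$ and $\arg(z-\lambda)-\arg z=(\pi-\vartheta)/2$. Thus
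\begin{equation}\label{eq:AB}
\re\frac{A_i}{B_i}\ge\sin(\vartheta/2)\,\frac{|\Lambda|}{|P_iQ_i|}>0.
\end{equation}
At $\vartheta=0$ the ratio $A_i/B_i$ is positive as well.

\emph{Low frequencies.} Since $s+\delta_{m+1}=z$, \eqref{eq:den} gives
\[
U=z^{-1}\Psi(s)^2(1+O(\varepsilon)),\qquad\Psi(s)=\prod_{j=1}^m\frac{s+4\gamma_j}{s+\gamma_j}.
\]
For $\tau>0$ and $\varrho_j=\tau/(2\gamma_j)$,
\[
|\arg\Psi(\mathrm i\tau)|=\sum_j\arctan\frac3{2(\varrho_j+\varrho_j^{-1})}.
\]
Extend the $\varrho_j$ to a two-sided geometric progression of ratio $32$, and choose a member $\varrho\in[32^{-1/2},32^{1/2}]$. Then $t=\varrho+\varrho^{-1}$ lies in $[2,6]$, and the sum is at most
\[
\arctan\frac3{2t}+\frac{3t}{62}.
\]
This function is convex in $t$. It is less than $0.741$ at $t=2$ and less than $0.536$ at $t=6$. So $|\arg\Psi(\mathrm i\tau)|\le3/4$ for all $\tau\ge0$.

Now let $\vartheta$ be small, and write $s=\mathrm i\tau-b$, where $\tau=\lambda\sin\vartheta$ and $0\le b\le(\nu+\vartheta^2)/2$. With $\tau_1=\max\{\tau,\gamma_1\}$ we have $b/\tau_1=O(\varepsilon+\vartheta)\le1/2$. On the segment from $\mathrm i\tau$ to $s$,
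\[
|\Psi'/\Psi|\le\sum_j\frac{12\gamma_j}{\max\{\tau,\gamma_j\}^2}=O(1/\tau_1).
\]
Therefore $|\arg U|\le3/2+O(\varepsilon+\vartheta)$. Since $3/2<\pi/2$, there is an absolute constant $\vartheta_0>0$ such that $\re U>0$ for $\vartheta\le\vartheta_0$ and all small $\varepsilon$. The inequality follows in this range.

\emph{High frequencies.} For $\vartheta_0\le\vartheta\le\pi$, the distance from $z$ to $[0,1]$ is bounded below by an absolute constant. By \eqref{eq:den}, $|U|=O(|\Lambda|)$. Also,
\[
P=\phi-\sum_j(\phi_j-\phi_{j-1})\frac{\gamma_j}{s+\gamma_j},\qquad|\phi_j-\phi_{j-1}|\,\gamma_j\le8^{j-m}\phi,
\]
where we used $(1-a)^{-1}<4$. Hence $|P|=O(\phi)$ and $|Q|=O(\psi)$ pointwise, and
\[
\frac1n\sum_i|P_iQ_i|=O\big((\psi,N\phi)\big)=O\Big(2^{-m}+\sum_j2^{-j}\gamma_j\Big)=O(2^{-m}).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:AB},
\[
\bar\alpha\,|U|\,\Big|\frac1n\sum_i\eta_i\Big|^2\le O(\bar\alpha2^{-m})\,\frac1n\sum_i\re\frac{A_i}{B_i}\,|\eta_i|^2.
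\]
Since $\bar\alpha2^{-m}=\varepsilon/L$, the inequality holds here too when $\varepsilon$ is small enough.
\end{proof}

\end{document}
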